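\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
{\theoremstyle{definition}\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Hel}{\mathsf{Hel}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Estimation of linear fractional and multifractional stable motions in Gaussian noise: a phase transition at $H-1/\alpha=-1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear multifractional $\alpha$-stable motion ($0<\alpha<2$) of unknown scale is sampled at $n$ equidistant points of $[0,1]$, with independent Gaussian errors of known variance. For constant $H\ne1/\alpha$, we prove that the optimal rate for estimating $H$ and $\alpha$ is $n^{-1/(4H+2)}$ if $H-1/\alpha>-1/2$, and $n^{-(1-\alpha H)/2}(\ln n)^{\alpha/4}$ if $H-1/\alpha<-1/2$. On the boundary our bounds differ by a factor $(\ln n)^{\alpha/4}$. For a smooth function $H$ with $\min H\neq1/\alpha$, the optimal exponent for $\alpha$ is that of the constant $\min H$. If also $H(t_0)\ne1/\alpha$, the same exponent is optimal for $H(t_0)$ under an explicit condition, which always holds when $H(t_0)-1/\alpha\le-1/2$. When the condition fails we attain a second exponent, which for the non-anticipative motion cannot be improved in general.
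\end{abstract}
\tableofcontents

\section{Introduction}
Linear multifractional stable motion \cite{ST,FL} is a basic model for signals with heavy tails and changing roughness. The tails are governed by the stability index $\alpha$, and the scaling near time $t$ by the multifractional function $H(t)$. A jump of the driving measure at time $s$ leaves a trace of shape $|t-s|^{H(t)-1/\alpha}$. This is a cusp if $H>1/\alpha$ and an unbounded spike if $H<1/\alpha$. Constant $H$ gives the linear fractional stable motion.

For exact observations, A. Ayache and J. Hamonier \cite{AH1,AH2} estimated $H(\cdot)$ and $\alpha$ when $H>1/\alpha$. T.T.N. Dang \cite{Dang} covered unbounded paths as well, using the negative power variations of \cite{DI}. For constant $H$, asymptotically normal estimators are given in \cite{MOP}, and in \cite{MP} for sums of several motions. F. Mies and M. Podolskij pointed out in \cite{MP} that no statistical lower bound was available for the general linear fractional stable motion. Its likelihood has no usable expression.

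All these methods rest on the smallest scales of the path, which are the first to be hidden by measurement errors. For fractional Brownian motion the cost of such errors is known. A. Gloter and M. Hoffmann \cite{GH} found the minimax rate $n^{-1/(4H+2)}$ for $H>1/2$, and G. Szymanski \cite{Sz} treated the rough case. We know of no corresponding result for fractional or multifractional stable motions.

This work determines how well $H$ and $\alpha$ can be recovered in the presence of Gaussian errors of known variance. The answer is expressed through
\begin{equation}\label{kappa}
\kappa(\alpha,H)=\max\Big\{\frac1{2H+1},\,1-\alpha H\Big\}.
\end{equation}
Informally, $n^{\kappa}$ is the number of jumps that can be seen through the noise. If $H-1/\alpha>-1/2$, the trace of a jump is locally square integrable and is best seen after averaging. If $H-1/\alpha<-1/2$, most of its energy sits in a few observations, and averaging dilutes it. For constant $H\ne1/\alpha$ and unknown scale, we find the exact rate in both regions. It is the Gaussian rate in the first and is polynomially faster in the second.

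For smooth $H(\cdot)$ with $\min H$ and $H(t_0)$ different from $1/\alpha$, we estimate $\alpha$ and $H(t_0)$ with the respective exponents
\[
\frac{\kappa(\alpha,\min H)}2\qquad\text{and}\qquad
\min\Big\{\frac{\kappa(\alpha,\min H)}2,\ \frac{\kappa(\alpha,H(t_0))}\alpha\Big\},
\]
up to an arbitrarily small loss. Thus a rough stretch anywhere on the path improves the estimation of $H$ at $t_0$. The exponent for $\alpha$ is optimal. Remarks \ref{rem1} and \ref{rem2} say when we can prove the same for $H(t_0)$.

Several ingredients come from earlier work. Local averaging of noisy data is used in \cite{GH,Sz}. Smooth thresholds at level $\sqrt{\ln n}$ are used in \cite{Mies,MP}. The upper bound of \cite{MP} for a stable motion plus a fractional Brownian motion formally gives our second rate if the Gaussian Hurst index is set to $0$. Similar logarithms occur for L\'evy processes with a Brownian part \cite{AJ}. Estimating $\alpha$ from sums of pairs appears, for independent data, in \cite{Fan}. Maxima of coefficients are used in \cite{AH1}, and the fast estimation of a memory parameter under heavy tails is known for linear time series \cite{KT}. Our lower bounds start from LePage's conditionally Gaussian representation \cite[Chapter 3]{SamT}, and one step adapts the second moment method for sparse signals \cite{IS}.

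Section \ref{sec2} contains the model, the estimators and the main results. Section \ref{sec3} contains the proofs, beginning with auxiliary lemmas in Subsection \ref{aux}.

\section{Settings and main results}\label{sec2}
Fix $b\in\R$. Write $[x]^d=x^d$ for $x>0$ and $[x]^d=b|x|^d$ for $x<0$.

\begin{defn}
Let $\theta=(\alpha,\sigma,H)$, where $0<\alpha<2$, $\sigma>0$ and $H:[0,1]\to(0,1)$ is $C^\infty$. Put $d(t)=H(t)-1/\alpha$. The \emph{linear multifractional stable motion} is
\begin{equation}\label{model}
X(t)=\sigma\int_\R g(t,s)\,M_\alpha(ds),\qquad g(t,s)=[t-s]^{d(t)}-[-s]^{d(t)},
\end{equation}
where $M_\alpha$ is the symmetric stable random measure with $\E\exp(i\int f\,dM_\alpha)=\exp(-\|f\|_\alpha^\alpha)$. The value $b=1$ gives the well-balanced motion of \cite{Dang}, and $b=0$ the non-anticipative one.
\end{defn}

We observe
\begin{equation}\label{obs}
Y_k=X(k/n)+\varepsilon_k,\qquad k=1,\dots,n,
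\end{equation}
where the $\varepsilon_k$ are i.i.d.\ $\mathcal N(0,1)$ and independent of $X$. Since $\sigma$ is unknown, this covers every fixed known noise variance. The law of $(Y_1,\dots,Y_n)$ is denoted by $P^n_\theta$.

Put $H_*=\min H$, $d_*=H_*-1/\alpha$ and $\kappa_*=\kappa(\alpha,H_*)$. The two terms of \eqref{kappa} satisfy
\begin{equation}\label{diff}
1-\alpha H-\frac1{2H+1}=-\frac{2\alpha H}{2H+1}\Big(H-\frac1\alpha+\frac12\Big).
\end{equation}
A set $\Theta$ of parameters is \emph{regular} if it is compact (with the $C^\infty$ topology for $H$) and $d_*\ne0$ on $\Theta$. Some restriction at $d=0$ is needed, since for $b=1$ the kernel vanishes there. We write $Z_n=O_\PP(v_n)$ \emph{on $\Theta$} if
\[
\lim_{K\to\infty}\limsup_n\sup_{\theta\in\Theta}\PP_\theta(|Z_n|>Kv_n(\theta))=0.
\]

We say that $\theta_n=(\alpha_n,\sigma_n,H_n)$ is \emph{inseparable from} $\theta$ if $\theta_n\to\theta$ and the total variation distance between $P^n_\theta$ and $P^n_{\theta_n}$ is at most $1/2$ for large $n$. In that case every estimator of a real quantity $q(\theta)$ makes an error of at least $|q(\theta)-q(\theta_n)|/2$, with probability at least $1/4$, under one of the two parameters.

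We now construct the estimators. Let $\underline\alpha\in(0,1]$ be a known lower bound for $\alpha$. Fix an integer $Q\ge1+8/\underline\alpha$ and put $a_p=(-1)^{Q-p}\binom Qp\binom{2Q}Q^{-1/2}$, so that $\sum_p a_p^2=1$. For an integer $1\le m\le n^{2/3}$, let
\[
h=m/n,\qquad t_j=jh,\qquad \ell=\lceil h^{-1/4}\rceil,\qquad J=\lfloor1/h\rfloor-2\ell,
\]
and define
\begin{align*}
W_j&=\frac1{\sqrt m}\sum_{k=0}^{m-1}\sum_{p=0}^Qa_pY_{jm+k+pm},\\
W_j^{(1)}&=\frac1{\sqrt m}\sum_{k=0}^{m-1}\sum_{p=0}^Qa_pY_{jm+2(k+pm)},\qquad
W_j^{(2)}=\frac{W_j+W_{j+\ell}}{\sqrt2}.
\end{align*}
We take $n$ so large that $\ell>Q$. Each of these variables is then a stable variable plus an independent $\mathcal N(0,1)$ variable. Relative to $W_j$, the stable scale of $W_j^{(1)}$ is multiplied by $2^H$ if $H$ is constant, and that of $W_j^{(2)}$ by about $2^{1/\alpha-1/2}$. We look for the contractions that undo these factors while keeping the noise level fixed.

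Fix an even $C^\infty$ function $\phi$ with $\phi=0$ on $[0,1]$, $\phi'>0$ on $(1,2)$ and $\phi=1$ on $[2,\infty)$. For $T\ge1$ and $\xi\sim\mathcal N(0,1)$, set
\[
\phi_{\lambda}(y)=\E\,\phi\Big(\frac{\lambda y+\sqrt{1-\lambda^2}\,\xi}T\Big),\qquad
S_i(\lambda)=\sum_{j=1}^J\big(\phi_\lambda(W_j^{(i)})-\phi_1(W_j)\big).
\]
Let $\widehat\lambda_i$ be the smallest minimizer of $|S_i|$ on $[2^{-1/\underline\alpha},1]$, and put
\begin{equation}\label{est}
\widehat H_n=-\log_2\widehat\lambda_1,\qquad \widehat\alpha_n=\big(\tfrac12-\log_2\widehat\lambda_2\big)^{-1}.
\end{equation}

It remains to choose $(m,T)$. For $t\in[0,1]$, take $m=\lfloor n^{2/3}\rfloor$ and an index $1\le j\le J$ with $t_j$ closest to $t$. Let $\widetilde H(t)$ be $\ln(|W_j|/\sqrt m)/\ln h$, truncated to $[0,1]$. Let $m(x)$ be the largest power of $2$ not exceeding $n^{2x/(2x+1)}$. Given a pilot value $\widetilde H$, specified below, we use
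\begin{equation}\label{rule}
(m,T)=\begin{cases}(1,\,8\sqrt{\ln n})&\text{on the event }\mathcal S_n,\\ (m(\widetilde H),\,1)&\text{otherwise.}\end{cases}
\end{equation}
Here $\mathcal S_n$ is the event that $\max_{j\le J}|W_j|>\sqrt{n\ln n}$ for $m=1$.

\subsection{Linear fractional stable motion}
For constant $H$ we take $\widetilde H=\widetilde H(1/2)$. Define
\begin{equation}\label{rate}
r_n=\begin{cases}n^{-1/(4H+2)}&\text{if }H-1/\alpha\ge-1/2,\\
n^{-(1-\alpha H)/2}(\ln n)^{\alpha/4}&\text{if }H-1/\alpha<-1/2.\end{cases}
\end{equation}

\begin{thm}\label{T1}
Let $\Theta$ be a regular set of parameters with constant $H$, contained either in $\{d\ge-1/2\}$ or in $\{d<-1/2\}$. Then $\widehat H_n-H=O_\PP(r_n)$ and $\widehat\alpha_n-\alpha=O_\PP(r_n)$ on $\Theta$.
\end{thm}
\begin{proof}This is proved in Subsection \ref{P1}.\end{proof}

\begin{thm}\label{T2}
Let $\theta$ have constant $H$, with $d\ne-1/2$. There are $c>0$ and parameters $\theta_n$ with constant $H_n$, inseparable from $\theta$, such that for large $n$
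\[
|H_n-H|\ge c\,r_n,\qquad|\alpha_n-\alpha|\ge c\,r_n.
\]
If $d=-1/2$, the same holds with $r_n(\ln n)^{-\alpha/4}$ in place of $r_n$.
\end{thm}
\begin{proof}This is proved in Subsection \ref{P2}.\end{proof}

\subsection{Linear multifractional stable motion}
For general $H$ we take $\widetilde H=\min\{\widetilde H(i/\lceil\ln n\rceil):1\le i\le\lceil\ln n\rceil\}$. Fix $t_0\in(0,1)$ and put $\kappa_0=\kappa(\alpha,H(t_0))$.

\begin{thm}\label{T3}
Let $\Theta$ be regular and let $\epsilon>0$.
\begin{enumerate}
\item We have $\widehat\alpha_n-\alpha=O_\PP(n^{-\kappa_*/2+\epsilon})$ on $\Theta$.
\item If $d(t_0)\ne0$ on $\Theta$, there is an estimator $\widehat H_n(t_0)$, depending on $\Theta$ and $\epsilon$, such that
\[
\widehat H_n(t_0)-H(t_0)=O_\PP\big(n^{-\min\{\kappa_*/2,\ \kappa_0/\alpha\}+\epsilon}\big)\quad\text{on }\Theta.
\]
\end{enumerate}
\end{thm}
\begin{proof}The proof, with the construction of $\widehat H_n(t_0)$, is in Subsection \ref{P3}.\end{proof}

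\begin{thm}\label{T4}
Let $\epsilon>0$.
\begin{enumerate}
\item For every $\theta$ there are $\theta_n$, inseparable from $\theta$, such that $|\alpha_n-\alpha|$ and $|H_n(t_0)-H(t_0)|$ are at least $n^{-\kappa_*/2-\epsilon}$ for large $n$.
\item Suppose that $b=0$, that $d(t_0)>-1/2$, and that $H$ is constant on $[t_1,1]$ for some $t_1\in(0,t_0)$. Then there are $\theta_n$, inseparable from $\theta$, such that $|H_n(t_0)-H(t_0)|=n^{-\kappa_0/\alpha-\epsilon}$ for large $n$.
\end{enumerate}
\end{thm}
\begin{proof}This is proved in Subsection \ref{P4}.\end{proof}

\begin{remark}\label{rem1}
The exponent for $H(t_0)$ is at least $\kappa_0/2$, which is the optimal exponent when $H$ is known to be constant. It is strictly larger if $H_*<H(t_0)$. It is optimal at every $\theta$ with $\kappa_*/2\le\kappa_0/\alpha$. This inequality holds if $d(t_0)\le-1/2$, because then $\kappa_0/\alpha=-d(t_0)\ge1/2$. In particular it holds for all $H$ and $t_0$ when $\alpha\le2/3$. For $b=0$, Theorem \ref{T4} shows that no better exponent depending only on $(\alpha,H_*,H(t_0))$ is possible.
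\end{remark}

\begin{remark}\label{rem2}
Two gaps remain. We do not determine the logarithmic factor on the line $d=-1/2$. When $\kappa_0/\alpha<\kappa_*/2$, we prove a matching lower bound for $H(t_0)$ only under the assumptions of Theorem \ref{T4}(2).
\end{remark}

\section{Proofs}\label{sec3}
Throughout, $n$ is large and $\eta>0$ is small. \emph{In the proofs of Theorems \ref{T1} and \ref{T2}, where $H$ is constant, we take $\eta=0$.} Constants $c,C>0$ may depend on $\Theta,b,Q,\phi,\eta$ and on orders of derivatives. The constant implied in $O(\eta)$ does not depend on $\eta$. For the lower bounds we take $\Theta=\{\theta\}$, and $d_*\ne0$ is not used.

\subsection{Auxiliary results}\label{aux}
The density of a standard symmetric $\alpha$-stable variable $Z$ is comparable to $(1+|x|)^{-1-\alpha}$, uniformly on $\Theta$. We realize $\int f\,dM_\alpha$ as the symmetric sum of $uf(s)$ over the points (``jumps'') $(u,s)$ of a Poisson process with intensity $c_\alpha|u|^{-1-\alpha}du\,ds$. For a Poisson process $\Pi$ with intensity $\nu$, we use the Mecke formula and the Poincar\'e inequality \cite[Theorems 4.1 and 18.7]{LP}:
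\begin{gather*}
\E\sum_{x\in\Pi}F(x,\Pi)=\int\E F(x,\Pi+\delta_x)\,\nu(dx)\qquad(F\ge0),\\
\operatorname{Var}F(\Pi)\le\int\E\big(F(\Pi+\delta_x)-F(\Pi)\big)^2\nu(dx)\qquad(F(\Pi)\in L^2).
\end{gather*}

Let $I\subset[0,1]$ be an interval, and let $\underline H\ge\frac12\min_\Theta H_*$ satisfy $H\ge\underline H+\eta$ on $I$. Unless stated otherwise, $I=[0,1]$ and $\underline H=H_*-\eta$. Put
\[
\delta=\underline H-1/\alpha<1/2,\qquad \bar z=\sqrt m\,h^{\underline H}.
\]
Differentiating the exponent produces logarithms, which are absorbed by $\eta$. Hence
\begin{equation}\label{K1}
\big|\partial_t^r\partial_v^q[v-x]^{d(t+v)}\big|\le C|v-x|^{\delta-q}\qquad(t+v\in I,\ 0<|v-x|\le4).
\end{equation}
Fix $0<H_-<H_+<1$ such that $H_-<H<H_+$ on $\Theta$. Let $\varpi(s)=1+|s|^{H_--1/\alpha}$ for $|s|\le3$, and $\varpi(s)=|s|^{H_+-1-1/\alpha}$ otherwise. In the same way,
\begin{equation}\label{K2}
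\big|\partial_t^q[-s]^{d(t)}\big|\le C\varpi(s)\quad(|s|\le3),\qquad
|\partial_t^qg(t,s)|\le C\varpi(s)\quad(|t-s|\ge\tfrac12).
\end{equation}
Choose $\zeta>0$, depending only on $\Theta$, such that $0<p<2$, $p\delta>-1$ and $\varpi\in L^p$ whenever $|p-\alpha|\le2\zeta$.

Write $W_j=\int w_j\,dM_\alpha+\xi_j$ with $\xi_j\sim\mathcal N(0,1)$, and put $z_j=\|w_j\|_\alpha$. Define $z_j^{(i)}$ in the same way from $W_j^{(i)}$. We only consider indices with $[t_j,t_{j+Q+1}]\subset I$. Most bounds need the condition
\begin{equation}\label{A}
m=1\quad\text{or}\quad\delta\ge-3/4.
\end{equation}

\begin{lem}\label{L1}
One can write $w_j=f_j+e_j$, with $\|e_j\|_\alpha^\alpha\le C\bar z^\alpha h^8$, so that the following statements hold. Parts (ii)--(iv) assume \eqref{A}.
\begin{enumerate}
\item[(i)] If $|d(t_j)|$ is bounded away from $0$, then $z_j\ge c\sqrt m\,h^{H(t_j)}$.
\item[(ii)] $|f_j(s)|\le C\sqrt m\,h^\delta\omega(s/h-j)$, where $\int_i^{i+1}\omega^p\le C(1+|i|)^{-8}$ for $i\in\mathbb Z$ and $p\in\{\alpha,\alpha+\zeta\}$.
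\item[(iii)] $\big\|\sum_j|w_j|^{\alpha/2}\big\|_2^2\le C\bar z^\alpha/h$.
\item[(iv)] $\big|\|w_j+w_{j+\ell}\|_\alpha^\alpha-z_j^\alpha-z_{j+\ell}^\alpha\big|\le C\bar z^\alpha h$ and $\sum_j|z_{j+\ell}^\alpha-z_j^\alpha|\le C\bar z^\alpha h^{-1/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $v_{k,p}=k/n+ph$. For a smooth function $U$,
\begin{equation}\label{filter}
\frac1{\sqrt m}\sum_{k,p}a_pU(t+v_{k,p})=a_Q\sqrt m\,h^Q\int U^{(Q)}(t+hv)\,\pi_m(dv),
\end{equation}
where $\pi_m$ is a probability measure on $[0,Q+1]$. Define $f_j(s)=F(t_j,s-t_j)$, where
\[
F(t,x)=\mathbf 1_{|x|\le1}\,\frac\sigma{\sqrt m}\sum_{k,p}a_p[v_{k,p}-x]^{d(t+v_{k,p})}.
\]
By \eqref{K2} and \eqref{filter}, $|e_j|\le C\sqrt m\,h^Q\varpi$. This gives the bound on $e_j$, since $\alpha(Q-1)\ge8$.

(i) Let $(d)_q=d(d-1)\cdots(d-q+1)$. For $x\in[-2h,-h]$ and $0\le v\le(Q+1)h$,
\[
\partial_v^Q(v-x)^{d(t+v)}=(v-x)^{d(t)-Q}\big((d(t))_Q+o(1)\big).
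\]
By \eqref{filter}, $|F(t_j,x)|\ge c\sqrt m\,h^{d(t_j)}$ on this interval of length $h$. The contribution of $e_j$ is of smaller order.

(ii) Put $\omega(x)=m^{-1}\sum_{0\le k<(Q+1)m}|k/m-x|^\delta$ for $|x|\le2Q+2$, and $\omega(x)=|x|^{\delta-Q}$ otherwise. Use \eqref{K1} with $q=0$ in the first range, and with $q=Q$ and \eqref{filter} in the second. For every $r\ge0$ this gives
\begin{equation}\label{env}
|\partial_t^rF(t,x)|\le C\,\Omega(x),\qquad\Omega(x)=\sqrt m\,h^\delta\omega(x/h).
\end{equation}
The decay of $\int_i^{i+1}\omega^p$ follows from $\alpha(Q-\delta)\ge8$. On the first range, the integral is bounded because $p\delta>-1$. This is immediate if $m=1$, and follows from Minkowski's inequality if $p\ge1$. If $p<1$ and $\delta\ge-3/4$, it follows from the bound in $L^1$.

(iii) The $L^2$ norm of $|f_j|^{\alpha/2}$ on $[ih,(i+1)h]$ is at most $C\bar z^{\alpha/2}(1+|i-j|)^{-4}$. Minkowski's and Young's inequalities give the claim for the $f_j$. The $e_j$ contribute at most $Ch^{-2}\bar z^\alpha h^8$.

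(iv) We use $\big||x+y|^\alpha-|x|^\alpha-|y|^\alpha\big|\le C|xy|^{\alpha/2}$. With the Cauchy--Schwarz inequality, it shows that replacing $w$ by $f$ changes each term by at most $C\bar z^\alpha h^4$. The first claim follows from
\[
\int|f_jf_{j+\ell}|^{\alpha/2}\le C\bar z^\alpha\sum_i(1+|i|)^{-4}(1+|i-\ell|)^{-4}\le C\bar z^\alpha\ell^{-4}.
\]
For the second claim, fix $x$ and an integer $r\ge8/\underline\alpha$. Split the range of $t$ into $O(h^{-1/8})$ intervals of length at most $h^{1/8}$. On each of them, \eqref{env} provides a Taylor polynomial $P$ of degree less than $r$ with $\big||F(\cdot,x)|^\alpha-|P|^\alpha\big|\le Ch\,\Omega(x)^\alpha$. The function $|P|^\alpha$ has at most $2r$ monotone pieces, so its variation on the interval is at most $C\Omega(x)^\alpha$. Therefore
\[
\sum_j\big||F(t_{j+1},x)|^\alpha-|F(t_j,x)|^\alpha\big|\le Ch^{-1/8}\Omega(x)^\alpha.
\]
Integrate in $x$, using $\int\Omega^\alpha\le C\bar z^\alpha$. Passing from lag $1$ to lag $\ell$ costs a factor $\ell$.
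\end{proof}

If $H$ is constant, the kernel of $W_j^{(1)}$ is $2^dw_j(t_j+(s-t_j)/2)$. Thus $z_j^{(1)}=2^Hz_j$ exactly, and (iii) holds for these kernels by the same proof. Part (iii) also holds for the kernels of $W_j^{(2)}$.

\begin{lem}\label{L2}
Let $G(z)=\E\phi((zZ+\xi)/T)$, with $Z$ and $\xi$ independent, and let $\psi(x)=\min(x^\alpha,1/x)$. Uniformly in $T\ge1$,
\[
zG'(z)\ge c\,\psi(z/T),\qquad|G(z)-G(y)|\le CT^{-\alpha}|z^\alpha-y^\alpha|.
\]
\end{lem}

\begin{proof}
The function $\Phi(x)=\E\phi(x+\xi/T)$ is even, and for $x\ge0$
\[
\Phi'(x)=\frac T{\sqrt{2\pi}}\int_1^2\phi'(y)\,e^{-T^2(x-y)^2/2}\big(1-e^{-2T^2xy}\big)\,dy\ge0.
\]
Moreover $\Phi'\ge c$ on $[5/4,7/4]$. Hence
\[
zG'(z)=\E\big[(zZ/T)\,\Phi'(zZ/T)\big]\ge c\,\PP(5/4\le zZ/T\le7/4)\ge c\,\psi(z/T).
\]
Next, $1-\phi$ is the Fourier transform of a Schwartz function $\chi$. Thus $1-G(z)=\int\chi(v)\exp(-|zv/T|^\alpha-v^2/(2T^2))\,dv$, which gives the second bound.
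\end{proof}

\begin{lem}\label{L3}
Assume \eqref{A}, and put $V=h^{-1}\big((\bar z/T)^\alpha+e^{-T^2/32}\big)$. Let $F$ be $\phi_\lambda$ or $\partial_\lambda\phi_\lambda$, with $2^{-1/\underline\alpha}\le\lambda\le1$. For any set of indices, $\operatorname{Var}\sum_jF(W_j)\le CV$. The same holds for $W^{(2)}_j$, and for $W^{(1)}_j$ if $H$ is constant. Moreover,
\begin{equation}\label{max}
\PP\big(\max_j|W_j|>T\big)\le CV,\qquad
\PP\big(\max_j|W_j|\le T\big)\le\frac{CV}{\big(\sum_j\min\{1,(z_j/T)^\alpha\}\big)^2}.
\end{equation}
\end{lem}

\begin{proof}
Let $U=(\lambda y+\sqrt{1-\lambda^2}\xi)/T$. Gaussian integration by parts gives
\[
\partial_\lambda\phi_\lambda(y)=\frac yT\,\E\phi'(U)-\frac\lambda{T^2}\,\E\phi''(U).
\]
The derivatives of $\phi$ vanish unless $1\le|U|\le2$, and then $|y|/T\le C(1+|\xi|)$. In both cases, therefore, $|F|\le C$, $|F'|\le C/T$, and $|F(y)|\le Ce^{-T^2/8}$ for $|y|\le T/2$.

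Condition on the noise. By the Poincar\'e inequality and Minkowski's inequality in $u$, the conditional variance is at most
\[
C\iint\Big(\sum_j\min\{1,|uw_j(s)|/T\}\Big)^2\frac{du\,ds}{|u|^{1+\alpha}}
\le CT^{-\alpha}\Big\|\sum_j|w_j|^{\alpha/2}\Big\|_2^2\le CV.
\]
The conditional mean is a sum of functions of the $\xi_j$, and each $\xi_j$ is independent of all but a bounded number of the others. Its variance is thus at most $C\sum_j\E F(W_j)^2$. This is at most $CV$, because $\PP(|W_j|>T/2)\le ChV$. The argument for $W^{(i)}_j$ is identical.

The first bound in \eqref{max} is a union bound. For the second, $\sum_j\phi_1(W_j)$ vanishes on the event in question. Its mean is $\sum_jG(z_j)\ge c\sum_j\min\{1,(z_j/T)^\alpha\}$ by Lemma \ref{L2}. Apply Chebyshev's inequality.
\end{proof}

Put $\lambda_1=2^{-H}$ and $\lambda_2=2^{1/2-1/\alpha}$. Statements about $i=1$ always assume that $H$ is constant.

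\begin{lem}\label{L4}
If $(m,T)=(1,8\sqrt{\ln n})$, then
\begin{equation}\label{spike}
\E|\widehat\lambda_i-\lambda_i|\le Cn^{4\eta}\,n^{-(1-\alpha H_*)/2}(\ln n)^{\alpha/4}.
\end{equation}
If $T=1$, $\delta\ge-3/4$, and $m$ is deterministic with $K^{-1}\le m\,n^{-2H_*/(2H_*+1)}\le K$, then
\begin{equation}\label{aver}
\E|\widehat\lambda_i-\lambda_i|\le Cn^{4\eta}K^5\,n^{-1/(4H_*+2)}.
\end{equation}
\end{lem}

\begin{proof}
By the definition of $\phi_\lambda$,
\[
\bar S_i(\lambda):=\E S_i(\lambda)=\sum_j\big(G(\lambda z_j^{(i)})-G(z_j)\big).
\]
Thus $\bar S_1(\lambda_1)=0$. Lemmas \ref{L1}(iv) and \ref{L2} give $|\bar S_2(\lambda_2)|\le Ch^{-1/2}(\bar z/T)^\alpha$. Bound $\sup_\lambda|S_i-\bar S_i|$ by its value at $1$ plus $\int|S_i'-\bar S_i'|\,d\lambda$. By Lemma \ref{L3}, its expectation is at most $C\sqrt V$.

Let $z_*=\sqrt m\,h^{H_*}$ and $x=z_*/T$. At least $c/h$ indices satisfy $H(t_j)\le H_*+\eta$. By Lemma \ref{L1}, for these indices
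\begin{equation}\label{good}
c\,n^{-\eta}z_*\le z_j,\ z_j^{(i)}\le C\,n^{\eta}z_*.
\end{equation}
Lemma \ref{L2} now gives $\bar S_i'\ge c\,h^{-1}n^{-2\eta}\psi(x)$ on $[2^{-1/\underline\alpha},1]$. The definition of $\widehat\lambda_i$ implies
\[
|\bar S_i(\widehat\lambda_i)-\bar S_i(\lambda_i)|\le2\sup|S_i-\bar S_i|+2|\bar S_i(\lambda_i)|.
\]
Hence
\[
\E|\widehat\lambda_i-\lambda_i|\le Cn^{4\eta}h^{1/2}\,\frac{x^\alpha+x^{\alpha/2}+e^{-T^2/64}}{\psi(x)}.
\]
In the first case, $x=n^{-H_*}/T$ and $e^{-T^2/64}=n^{-1}\le x^{\alpha/2}$. In the second, $K^{-3/2}\le x\le K^{3/2}$ and $h\le Kn^{-1/(2H_*+1)}$.
\end{proof}

\begin{lem}\label{L5}
Let $y_n=(n^{-d_*}/\sqrt{n\ln n})^\alpha$. Then
\begin{equation}\label{test}
\PP(\mathcal S_n)\le Cn^{\alpha\eta}y_n,\qquad\PP(\mathcal S_n^c)\le Cn^{3\alpha\eta}/y_n.
\end{equation}
For general $I$ and $\underline H$, suppose that the observations defining $\widetilde H(t)$ lie in $I$. Then for $K\ge1$,
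\begin{align}
\PP\big(\widetilde H(t)>H(t)+K/\ln n\big)&\le Ce^{-cK}&&\text{if $|d(t)|$ is bounded away from $0$},\label{pil1}\\
\PP\big(\widetilde H(t)<\underline H-K/\ln n\big)&\le Ce^{-cK}&&\text{if }\delta\ge-3/4.\label{pil2}
\end{align}
\end{lem}

\begin{proof}
For \eqref{test}, use \eqref{max} and \eqref{good} with $m=1$ and $T=\sqrt{n\ln n}$. For the pilot we have $\ln(1/h)\sim\frac13\ln n$, $\bar z\ge c$ and $|H(t_j)-H(t)|=o(1/\ln n)$. Now \eqref{pil1} follows from Lemma \ref{L1}(i) and $\PP(|W_j|\le xz_j)\le Cx$. Likewise \eqref{pil2} follows from $z_j\le C\bar z$, which gives $\PP(|W_j|>x\bar z)\le Cx^{-\alpha}$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{P1}
Here $\eta=0$. The maps in \eqref{est} are Lipschitz, so it suffices to bound $\widehat\lambda_i-\lambda_i$.

If $\Theta\subset\{d<-1/2\}$, then $\PP(\mathcal S_n)\to1$ uniformly by \eqref{test}, and \eqref{spike} applies.

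If $\Theta\subset\{d\ge-1/2\}$, then $\PP(\mathcal S_n)\le C(\ln n)^{-\alpha/2}$. By \eqref{pil1} and \eqref{pil2}, $\widetilde H-H=O_\PP(1/\ln n)$. With probability arbitrarily close to $1$ for large $K$, the number $m(\widetilde H)$ is therefore one of the at most $1+2\log_2K$ powers of $2$ covered by \eqref{aver}. Markov's inequality and a union bound over these values finish the proof.\qed

\subsection{Proof of Theorem \ref{T2}}\label{P2}
Let $\Hel(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. This distance dominates total variation, decreases under a common Markov kernel, and is weakly lower semicontinuous. Its square is jointly convex and is at most the $\chi^2$ divergence. For Poisson processes with finite intensities $\nu,\nu'$, its square is at most $\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$ \cite[Section 3.2]{Reiss}.

Write $\|A\|_\Sigma$ for the Hilbert--Schmidt norm of $\Sigma^{-1/2}A\Sigma^{-1/2}$. Along a $C^1$ path of covariance matrices, the Gaussian Fisher information is $\frac12\|\dot\Sigma_\tau\|_{\Sigma_\tau}^2$. Consequently
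\begin{equation}\label{path}
\Hel\big(\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma_\tau)\big)\le\int_0^\tau\|\dot\Sigma_x\|_{\Sigma_x}\,dx.
\end{equation}

Let $g_s=(g(k/n,s))_{k\le n}\in\R^n$, with Euclidean norm $|g_s|$. Let $(y_j,s_j)$ be a Poisson process with Lebesgue intensity on $(0,\infty)\times\R$. Put
\begin{equation}\label{mix}
\Sigma=\mathrm{Id}+\sum_jv_jv_j^{\top},\qquad v_j=c_\theta\,y_j^{-1/\alpha}g_{s_j},\qquad c_\theta=\sqrt2\,\sigma\,\Gamma(1-\alpha/2)^{-1/\alpha}.
\end{equation}
Then $P_\theta^n=\E\,\mathcal N(0,\Sigma)$. Indeed, the characteristic functions agree because $\int_0^\infty(1-e^{-Ay^{-2/\alpha}})\,dy=\Gamma(1-\alpha/2)A^{\alpha/2}$.

The next two lemmas allow non-constant $H$. Put $\rho_n(s)=\dist(ns,\mathbb Z)^{\min(\delta,0)}$. For $|p-\alpha|\le\zeta$ we have $\int_{-3}^3\rho_n^p\le C$.

\begin{lem}\label{L6}
Let $|p-\alpha|\le\zeta$. If $\delta>-1/2$, there are subspaces $V_K\subset\R^n$, $0\le K\le n$, with $\dim V_K\le K$ and
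\[
\|\dist(g_s,V_K)\|_{L^p(ds)}\le C\sqrt n\,(1+K)^{-\delta-1/2}.
\]
The $L^p$ norm of $|g_s|$ is at most $C\sqrt{n\ln n}$ if $\delta=-1/2$, and at most $Cn^{-\delta}$ if $\delta<-1/2$.
\end{lem}

\begin{proof}
By \eqref{K2},
\begin{equation}\label{split}
g(t,s)=[t-s]^{d(t)}\mathbf 1_{|s|\le3}+e(t,s),\qquad|\partial_t^qe(t,s)|\le C\varpi(s).
\end{equation}
For $|s|\le3$, the sum $\sum_k|k/n-s|^{2\delta}$ is at most $C\rho_n(s)^2$ times $n$, $n\ln n$ or $n^{-2\delta}$ in the three respective cases. This proves the bounds on $|g_s|$, including the case $K=0$.

Let $\delta>-1/2$ and $1\le K\le n$. Comparison with integrals gives
\begin{equation}\label{sums}
\sum_{|k/n-s|\le3/K}|k/n-s|^{2\delta}+K^{-2}\sum_{|k/n-s|\ge1/K}|k/n-s|^{2\delta-2}\le CnK^{-2\delta-1}\rho_n(s)^2.
\end{equation}
Let $V_K$ consist of the sampled step functions on the intervals $((i-1)/K,i/K]$. Approximate the first term of \eqref{split} by $0$ on the intervals within $1/K$ of $s$, and by one of its values on each other interval. By \eqref{K1}, the squared error is at most a constant times \eqref{sums}. The term $e$ is approximated within $C\sqrt n\,\varpi(s)/K$, and $\delta+1/2<1$.
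\end{proof}

\begin{lem}\label{L7}
Let $N=n^{\kappa(\alpha,\underline H)}$ if $\delta\ne-1/2$, and $N=(n\ln n)^{\alpha/2}$ if $\delta=-1/2$. For small $c>0$ there are $\theta_n$, inseparable from $\theta$, with
\[
1/\alpha_n=1/\alpha+cN^{-1/2},\qquad H_n=H+cN^{-1/2}.
\]
\end{lem}

\begin{proof}
For $0\le\tau\le cN^{-1/2}$, replace $v_j$ in \eqref{mix} by $v_j(\tau)=(N/y_j)^\tau v_j$, and call the result $\Sigma_\tau$. This is the representation of a parameter $\theta_\tau$ with the same function $d$, with $1/\alpha_\tau=1/\alpha+\tau$, and with $c_{\theta_\tau}=N^\tau c_\theta$. In particular $\theta_\tau\to\theta$. The series can be differentiated in $\tau$ almost surely, because $|g_s|\in L^{\alpha-\zeta}\cap L^{\alpha+\zeta}$.

For $k\in\mathbb Z$, let $B_k$ be the sum of $v_j(\tau)v_j(\tau)^\top$ over the layer $e^k\le y_j/N<e^{k+1}$. The contribution of this layer to $\dot\Sigma_\tau$ lies between $\pm2(|k|+1)B_k$, and $0\le B_k\le\Sigma_\tau$. Hence
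\begin{equation}\label{layers}
\|\dot\Sigma_\tau\|_{\Sigma_\tau}\le2\sum_k(|k|+1)\big(\tr\Sigma_\tau^{-1}B_k\big)^{1/2}.
\end{equation}

For every subspace $V$, we claim that
\begin{equation}\label{dim}
\tr\Sigma_\tau^{-1}B_k\le\dim V+\sum_{j\text{ in layer }k}\min\{1,\dist(v_j(\tau),V)^2\}.
\end{equation}
Each point contributes at most $1$ to the left side, which accounts for the points at distance more than $1$ from $V$. Let $B$ be the sum over the other points. Then $\tr\Sigma_\tau^{-1}B\le\tr(\mathrm{Id}+B)^{-1}B$. The last matrix is bounded both by $\mathrm{Id}$ and by $B$. Using the first bound for its trace on $V$, and the second for its trace on $V^\perp$, proves \eqref{dim}.

Take $p=\alpha+\zeta$ for $k\ge0$ and $p=\alpha-\zeta$ for $k<0$. The layer has length at most $CNe^k$, and $\min(1,x^2)\le x^p$. Thus for large $n$,
\[
\E\tr\Sigma_\tau^{-1}B_k\le\dim V+CNe^{-\zeta|k|/4}\int\big(N^{-1/\alpha}\dist(g_s,V)\big)^p\,ds.
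\]
If $\delta\le-1/2$, take $V=\{0\}$. The integral is then bounded, by Lemma \ref{L6}. If $\delta>-1/2$, then $\sqrt n\,N^{-\delta-1/2}=N^{1/\alpha}$. Take $V=V_K$ with $K=\lfloor Ne^{-\zeta|k|/16}\rfloor$, so that the integral is at most $Ce^{\zeta|k|/8}$. In all cases
\[
\E\tr\Sigma_\tau^{-1}B_k\le CNe^{-\zeta|k|/16}.
\]
Convexity, \eqref{path}, \eqref{layers} and Minkowski's inequality now give $\Hel(P_\theta^n,P^n_{\theta_\tau})\le C\tau\sqrt N$.
\end{proof}

With $\eta=0$, Lemma \ref{L7} proves Theorem \ref{T2} for $d\ge-1/2$. For $d<-1/2$ it misses the logarithm, because conditioning reveals where the jumps are. The next lemma keeps the positions of the added jumps hidden. Write $\mathcal I_\mu$ for the symmetric infinitely divisible law with L\'evy measure $\mu$ and no Gaussian part.

\begin{lem}\label{L8}
Let $\gamma=\mathcal N(0,\Sigma)$, where $\Sigma\ge\mathrm{Id}$ is deterministic. Let $\mu$ be a symmetric L\'evy measure on $\{|v|\le T\}$, and put $C_\mu=\int vv^\top\mu(dv)$. Then
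\[
\Hel(\gamma*\mathcal I_\mu,\gamma)^2\le e^{T^2}\|C_\mu\|_\Sigma^2.
\]
\end{lem}

\begin{proof}
By truncation and lower semicontinuity, we may assume that $\mu$ has finite mass $|\mu|$. For an integer $r>|\mu|$, let $\mu_r=(1-|\mu|/r)\delta_0+\mu/r$. By symmetry,
\[
\chi^2(\gamma*\mu_r,\gamma)=r^{-2}\iint\big(\cosh(v^\top\Sigma^{-1}v')-1\big)\,\mu(dv)\mu(dv')\le r^{-2}e^{T^2}\|C_\mu\|_\Sigma^2,
\]
where we used $\cosh x-1\le x^2e^{|x|}$. The triangle inequality and contraction under convolution give $\Hel(\gamma*\mu_r^{*r},\gamma)\le r\,\Hel(\gamma*\mu_r,\gamma)$. Finally, $\mu_r^{*r}\to\mathcal I_\mu$ weakly as $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2} for $d<-1/2$]
Put
\[
\Lambda=n^{-d},\quad T=\sqrt{\epsilon_0\ln n},\quad u_*=T/\Lambda,\quad\tau=c\,u_*^{\alpha/2},\qquad
2\epsilon_0=\min\Big\{\frac{\alpha H}2,\frac{\alpha^2H|d+\frac12|}4\Big\}.
\]
Thus $\tau$ is a constant multiple of $r_n$. Let $\nu=c_\alpha\sigma^\alpha|u|^{-1-\alpha}du\,ds$ be the jump intensity of $\sigma M_\alpha$, and let $\nu'=|u/u_*|^{-\tau}\nu$. With $d$ unchanged, $\nu'$ corresponds to a parameter $\theta_n\to\theta$ with $\alpha_n=\alpha+\tau$ and $H_n=d+1/\alpha_n$.

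Call $(u,s)$ \emph{small} if $|ug_s|\le T$, and \emph{large} otherwise. Let $\mu^\pm$ be the image under $(u,s)\mapsto ug_s$ of $(\nu'-\nu)^\pm$ restricted to the small points.

\emph{Step 1: large jumps.} The laws $P_\theta^n*\mathcal I_{\mu^+}$ and $P_{\theta_n}^n*\mathcal I_{\mu^-}$ have the same intensity $\max(\nu,\nu')$ of small jumps. We have $(|x|^{-\tau/2}-1)^2\le C\tau^2(|x|^\zeta+|x|^{-\zeta})$. By Lemma \ref{L6}, their squared Hellinger distance is therefore at most
\begin{equation}\label{large}
\int_{\rm large}(\sqrt{d\nu'}-\sqrt{d\nu})^2\le C\tau^2u_*^{-\alpha}\sum_\pm\int(|g_s|/\Lambda)^{\alpha\pm\zeta}ds\le Cc^2.
\end{equation}
It remains to show that convolution with $\mathcal I_{\mu^\pm}$ moves $P^n_\theta$ and $P^n_{\theta_n}$ by $o(1)$.

\emph{Step 2: covariance of the added jumps.} Let $E=\{s:n^{-A}\le|g_s|\le n^A\}$ and
\[
B=\int_E|g_s|^{\alpha-2}g_sg_s^\top\,ds.
\]
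For $s\in E$, the substitution $u=xT/|g_s|$ gives
\[
\int_{|ug_s|\le T}\big||u/u_*|^{-\tau}-1\big|\,|u|^{1-\alpha}du\le C\tau(\ln n)^2|g_s|^{\alpha-2}.
\]
The part of $C_{\mu^\pm}$ coming from $s\notin E$ has trace at most $CT^2\int_{E^c}(|g_s|^\alpha+|g_s|^{\alpha_n})\,ds$. By Lemma \ref{L6} this is at most $CT^2\Lambda^2n^{-A\zeta/2}$, hence at most $1/n$ for a large fixed $A$. So for every $\Sigma\ge\mathrm{Id}$,
\begin{equation}\label{Cmu}
\|C_{\mu^\pm}\|_\Sigma\le C\tau(\ln n)^2\|B\|_\Sigma+1/n.
\end{equation}

\emph{Step 3: masking by the process itself.} Let $\Sigma$ be the matrix \eqref{mix} for $\theta$ or for $\theta_n$, and let $\pi$ be the intensity of the points $v_j$. Since $|g_s|^\tau$ is comparable to $1$ on $E$, integration in $y$ gives $B\le C\int_{|v|\le1}vv^\top\pi(dv)$. For $|v|\le1$,
\[
\Sigma^{-1}v=(1+v^\top\Sigma^{-1}v)(\Sigma+vv^\top)^{-1}v,
\]
and the scalar factor is at most $2$. The Mecke formula therefore yields
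\begin{equation}\label{mask}
\E[\Sigma^{-1}B\Sigma^{-1}]\le C\,\E\sum_j\Sigma^{-1}v_jv_j^\top\Sigma^{-1}\le C\,\mathrm{Id}.
\end{equation}

Let $L=n^{\alpha H/4}$. Write $g_s=g_s^1+g_s^2$, where $g_s^1$ keeps the coordinates with $|k-ns|\le L$. Put $B_i=\int_E|g_s|^{\alpha-2}g_s^i(g_s^i)^\top ds$, so that $B\le2B_1+2B_2$. Note that $|g_s|^{\alpha-2}|g_s^i|^2\le|g_s^i|^\alpha$. By the Cauchy--Schwarz inequality,
\[
\|B_1\|_{\rm op}\le\max_k\int_{|k-ns|\le L}|g_s^1|^\alpha ds\le CL(L/n)^{\alpha H}\le Cn^{-\alpha H/2}.
\]
For the second inequality, we bounded $|g^1_s|^\alpha$ by a sum of $O(L)$ terms $|g(k'/n,s)|^\alpha$ and integrated each over an interval of length $2L/n$. For the third we used $\alpha H<1$. By \eqref{split},
\[
\tr B_2\le\int|g_s^2|^\alpha ds\le C\big(\Lambda L^{d+1/2}+\sqrt n\big)^\alpha\le C\Lambda^\alpha L^{\alpha(d+1/2)}.
\]
Also $\tr B\le C\Lambda^\alpha$. Together with \eqref{mask}, these bounds give
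\[
\E\|B\|_\Sigma^2=\E\tr(\Sigma^{-1}B\Sigma^{-1}B)\le2\|B_1\|_{\rm op}\tr B+C\tr B_2\le C\Lambda^\alpha n^{-2\epsilon_0}.
\]

\emph{Step 4: conclusion.} Apply Lemma \ref{L8} conditionally on $\Sigma$, then use convexity and \eqref{Cmu}. Both $\Hel(P^n_\theta*\mathcal I_{\mu^+},P^n_\theta)^2$ and $\Hel(P^n_{\theta_n}*\mathcal I_{\mu^-},P^n_{\theta_n})^2$ are at most
\[
Cn^{\epsilon_0}\big(\tau^2\Lambda^\alpha(\ln n)^4n^{-2\epsilon_0}+n^{-2}\big).
\]
This tends to $0$, because $\tau^2\Lambda^\alpha=c^2T^\alpha$. By \eqref{large} with $c$ small, $\theta_n$ is inseparable from $\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}\label{P3}
\begin{proof}[Proof of part 1]
By \eqref{test}, the following holds with probability tending to $1$ uniformly. The first choice in \eqref{rule} is made only if $d_*\le-1/2+4\eta$, and the second only if $d_*\ge-1/2-4\eta$.

In the second case $\delta\ge-3/4$. Use \eqref{pil2} at all grid points, and \eqref{pil1} at a grid point closest to a minimum of $H$. This gives $|\widetilde H-H_*|\le2\eta$ with probability tending to $1$. Thus $(m,T)$ belongs to a deterministic list of $O(\ln n)$ pairs. For each pair, Lemma \ref{L4} and \eqref{diff} give $\E|\widehat\lambda_2-\lambda_2|\le n^{-\kappa_*/2+O(\eta)}$. Take a union bound and choose $\eta$ small.
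\end{proof}

\begin{proof}[Proof of part 2]
We read $d$ from the traces of a few large jumps near $t_0$, and then add $1/\widehat\alpha_n$. Write $H_0=H(t_0)$ and $d_0=d(t_0)$. Let $I$ be a neighbourhood of $t_0$ on which $|H-H_0|\le\eta$ for all $\theta\in\Theta$, and let $\underline H=H_0-2\eta$. Write $x\lesssim y$ for $x\le n^{O(\eta)}y$. The constants $K_1,\dots,K_4$ below are chosen successively. They depend on $\Theta$ but not on $\eta$.

\emph{Step 1: choice of $m$.} Take $m=1$ if $\widetilde H(t_0)-1/\widehat\alpha_n<-1/2$, and $m=m(\widetilde H(t_0))$ otherwise. With probability tending to $1$, part 1 gives $|1/\widehat\alpha_n-1/\alpha|\le\eta$, and Lemma \ref{L5} gives $\widetilde H(t_0)\le H_0+3\eta$. If $d_0\ge-2/3$, it also gives $\widetilde H(t_0)\ge H_0-3\eta$. So the first choice is made if $d_0<-1/2-4\eta$, and the second if $d_0>-1/2+4\eta$. By \eqref{diff}, $m$ then belongs to a deterministic list of $O(\ln n)$ values that satisfy \eqref{A} and
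\begin{equation}\label{snr}
\bar z\lesssim1,\qquad n^{\kappa_0/\alpha}\lesssim\Lambda:=\sqrt m\,h^{d_0}.
\end{equation}
Note that $\kappa_0/\alpha>1/6$, $h\le n^{-1/3}$ and $\bar z^\alpha/h\lesssim\Lambda^\alpha$. Fix one such $m$. All exceptional events below have probability at most $Cn^{-\eta}$, so we may take a union bound over the list.

\emph{Step 2: locating a jump.} Fix an integer $R\ge2+1/\eta$, and consider one of the windows $t_0+n^{-\eta}[3i,3i+1]$, $1\le i\le R$. Let $\widehat\jmath$ maximize $|W_j|$ over the indices with $t_j$ in this window. Put $T=\Lambda n^{-K_1\eta}$. By \eqref{max} and Lemma \ref{L1}(i),
\[
\PP(|W_{\widehat\jmath}|\le T)\le Cn^{(2+4\alpha-\alpha K_1)\eta}\le Cn^{-\eta}.
\]
Outside another exceptional event, $|\xi_j|+|\int e_j\,dM_\alpha|\le\ln n$ for all indices in $I$.

Put $T'=Tn^{-K_2\eta}$. Call $(j,u,s)$ \emph{strong} if $t_j$ is in the window, $(u,s)$ is a jump, and $|uf_j(s)|>T'$. The jumps with $|uf_j(s)|\le T'$ contribute to $\int f_j\,dM_\alpha$ a centred variable of variance at most $C\bar z^\alpha T'^{\,2-\alpha}$. The probability that this variable exceeds $T/2$ in modulus for some $j$ is $\lesssim(T'/T)^{2-\alpha}$. For $K_2$ large it follows that $\widehat\jmath$ belongs to a strong triple, outside an exceptional event.

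Lemma \ref{L1}(ii) bounds the expected numbers of strong triples as follows.
\begin{itemize}
\item Their total number has mean at most $Ch^{-1}(\bar z/T')^\alpha\lesssim1$.
\item The number with $|s-t_j|>L_0h$ has mean $\lesssim L_0^{-7}$.
\item The number with $|u|<1/L_0$ has mean $\lesssim L_0^{-\zeta}$. To see this, bound the indicator of $|uf_j(s)|>T'$ by $|uf_j(s)/T'|^{\alpha+\zeta}$.
\end{itemize}
Take $L_0=n^{K_3\eta}$ with $K_3$ large, and $L=\lceil n^\eta L_0\rceil$. Now consider the strong triples for which $|\int f_{j'}dM_\alpha-uf_{j'}(s)|>n^{K_4\eta}$ for some $j\le j'\le j+5L$. By the Mecke formula and $\bar z\lesssim 1$, their expected number is $\lesssim n^{-\alpha K_4\eta}$. Take $K_4$ large. Outside an exceptional event we obtain a jump $(u,s)$ with
\begin{equation}\label{jump}
|s-t_{\widehat\jmath}|\le L_0h,\qquad|u|\ge1/L_0,\qquad|W_{j}-uf_{j}(s)|\lesssim1\quad(\widehat\jmath\le j\le\widehat\jmath+5L).
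\end{equation}

\emph{Step 3: reading the exponent.} For $q=0,1,2$, choose numbers $\beta_{q,0},\dots,\beta_{q,R-1}$ such that
\[
\sum_p\beta_{q,p}\int P(p+v)\,\pi_m(dv)=P^{(q)}(0)
\]
for all polynomials $P$ of degree less than $R$. They exist and are bounded uniformly in $m$, because $P\mapsto\int P(\cdot+v)\,\pi_m(dv)$ is triangular with unit diagonal and bounded entries. For $l\in\{1,2,4\}$, put
\[
D_{q,l}=\sum_p\beta_{q,p}W_{\widehat\jmath+lL+p},\qquad
\widehat d_l=Q-\frac{D_{1,l}^2}{D_{0,l}D_{2,l}-D_{1,l}^2},\qquad
\widehat x_l=h(\widehat d_l-Q)\frac{D_{0,l}}{D_{1,l}}.
\]
Let $e=d(s)$ and $x_l=t_{\widehat\jmath+lL}-s$, so that $x_l\sim lLh$. For the indices used here, $uf_j(s)$ is the left side of \eqref{filter} at $t=t_j$ for $U(t)=\sigma u(t-s)^{d(t)}$. We have
\[
x^{d(s+x)}=x^e+d'(s)x^{e+1}\ln x+O(x^{e+2}\ln^2x),
\]
and this expansion can be differentiated any fixed number of times.

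By \eqref{filter} and Taylor's formula, the contribution of the jump to $D_{q,l}$ is $a_Q\sqrt m\,h^{Q+q}U^{(Q+q)}(s+x_l)$, with relative error $O(L^{2-R})=O(1/n)$. Since $e$ is bounded away from $0$, this contribution has modulus at least $\Lambda n^{-O(\eta)}$. By \eqref{jump}, therefore,
\[
D_{q,l}=a_Q\sigma u\sqrt m\,h^{Q+q}(e)_{Q+q}\,x_l^{e-Q-q}\big(1+x_l(A_q\ln x_l+B_q)+O(\epsilon_n)\big).
\]
Here $A_q,B_q$ are bounded and do not depend on $l$, and $\epsilon_n=n^{O(\eta)}(\Lambda^{-1}+n^{-2/3})$ also dominates $x_l^2\ln^2x_l$. Since $(e)_Q(e)_{Q+2}/(e)_{Q+1}^2=1+1/(Q-e)$, we obtain
\[
\widehat d_l=e+x_l(A\ln x_l+B)+O(\epsilon_n),\qquad
\widehat x_l=x_l\big(1+O(x_l|\ln x_l|+\epsilon_n)\big),
\]
with bounded $A,B$ that do not depend on $l$.

Choose weights $\gamma_l$ such that $\sum\gamma_l=1$ and $\sum\gamma_l\widehat x_l=\sum\gamma_l\widehat x_l\ln\widehat x_l=0$. This system is unchanged by a common rescaling of the $\widehat x_l$, and it is nonsingular at $(1,2,4)$. Hence the weights are bounded. The pair $\widehat s=t_{\widehat\jmath+L}-\widehat x_1$, $\widehat e=\sum\gamma_l\widehat d_l$ then satisfies
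\[
|\widehat s-s|\le C\epsilon_n,\qquad|\widehat e-d(\widehat s)|\le C\epsilon_n\ln n.
\]

\emph{Step 4: interpolation.} The $R$ windows give $R$ pairs $(\widehat s,\widehat e)$. Their abscissas are at least $n^{-\eta}$ apart and lie within $Cn^{-\eta}$ of $t_0$. Let $\widehat P$ be the polynomial of degree less than $R$ through these pairs. The Lagrange formula gives
\[
|\widehat P(t_0)-d_0|\le C(\epsilon_n\ln n+n^{-R\eta})\lesssim n^{-\kappa_0/\alpha}+n^{-2/3}.
\]
Define $\widehat H_n(t_0)=\widehat P(t_0)+1/\widehat\alpha_n$, and set it to $0$ if some step is undefined. Since $\kappa_*/2<2/3$, the claim follows from part 1 when $\eta$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}\label{P4}
Part 1 is Lemma \ref{L7} with $\eta$ small, since $\kappa$ is continuous.

For part 2, write $d=d(t_0)\in(-1/2,1/2)$ and $N=n^{\kappa_0}$, so that $\sqrt n\,N^{-d-1/2}=N^{1/\alpha}$. Take $I=[t_1,1]$ and $\delta=d-\eta>-1/2$, with $\eta<\epsilon/4$. Let $\chi$ be smooth and compactly supported in $(t_1,1)$, with $0\le\chi\le1$ and $\chi(t_0)=1$. Put
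\[
\tau=N^{-1/\alpha}n^{-\epsilon},\qquad\theta_n=(\alpha,\sigma,H+\tau\chi).
\]
Denote the kernel of $\theta_n$ by $g+\Delta$. Build the matrices $\Sigma$ and $\Sigma'$ of \eqref{mix}, for $\theta$ and $\theta_n$, from the same Poisson process. Identify a function with its vector of sampled values, and put $|x|_*=|\Sigma^{-1/2}x|\le|x|$.

\emph{Step 1: the vectors $g_r$.} Since $b=0$, we have $g(t,r)=(t-r)_+^d$ for $r\ge t_1$. With probability tending to $1$, every $r\in[t_1,1]$ is within $1/N$ of some $s_j\in[t_1,1]$ with $y_j\le N\ln^2n$ and $\dist(ns_j,\mathbb Z)\ge1/4$. Indeed, a given subinterval of length $1/(2N)$ contains no such point with probability at most $e^{-c\ln^2n}$. We work on this event.

From $|v_j|_*\le1$ we get $|g_{s_j}|_*\le C(N\ln^2n)^{1/\alpha}$. The mean value theorem and \eqref{sums} give $|g_r-g_{s_j}|\le Cn^\eta N^{1/\alpha}\rho_n(r)$. Hence
\begin{equation}\label{gr}
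|g_r|_*\le Cn^\eta N^{1/\alpha}\rho_n(r)\qquad(r\ge t_1).
\end{equation}

\emph{Step 2: smooth bumps.} Let $\beta$ be smooth and supported in $[x,x+w]\cap[t_1,\infty)$, where $w\ge1/N$. Suppose that $|\beta^{(q)}|\le w^{-q}$ for $q\le2$. By the Beta integral, $\beta(t)=\int a(r)(t-r)_+^d\,dr$, where
\[
a(r)=\frac1{\Gamma(1+d)\Gamma(1-d)}\int\beta''(v)(r-v)_+^{-d}\,dv.
\]
The function $a$ vanishes for $r<\max(x,t_1)$. Integrating by parts twice when $r>x+2w$ shows that $|a(r)|\le Cw^{-1-d}(1+|r-x|/w)^{-2-d}$. The function $\rho_n$ has period $1/n\le w$ and bounded mean. Therefore \eqref{gr} gives
\begin{equation}\label{bump}
|\beta|_*\le Cn^\eta N^{1/\alpha}w^{-d}.
\end{equation}

\emph{Step 3: the perturbation.} As in \eqref{split}, $\Delta(\cdot,s)$ is a sum of two functions supported in the support of $\chi$. One has derivatives of order at most $2$ bounded by $C\tau\varpi(s)$, and \eqref{bump} applies to it with $w=1$. The other is
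\[
\mathbf 1_{|s|\le3}\,(t-s)_+^d\big(|t-s|^{\tau\chi(t)}-1\big),
\]
whose $q$-th derivative is at most $C\tau|t-s|^{\delta-q}$. Split it with a smooth dyadic partition of unity in $t-s$. This gives $O(\ln n)$ bumps of widths $w\ge1/N$ and amplitudes $C\tau w^\delta$, and one piece supported in $|t-s|\le2/N$. Apply \eqref{bump} to the bumps, and bound the Euclidean norm of the last piece by \eqref{sums}. We obtain
\[
|\Delta_s|_*\le C\tau N^{1/\alpha}n^{2\eta}(\ln n)\,\varpi_n(s)\le n^{-\eta}\varpi_n(s),\qquad\varpi_n=\varpi+\rho_n\mathbf 1_{[-3,3]}.
\]

The variable $\sum_jy_j^{-2/\alpha}\varpi_n(s_j)^2$ is positive $\alpha/2$-stable, with a scale that is bounded in $n$ because $\|\varpi_n\|_\alpha\le C$. Thus
\[
\varrho^2:=c_\theta^2\sum_jy_j^{-2/\alpha}|\Delta_{s_j}|_*^2\longrightarrow0\quad\text{in probability}.
\]
The operator with columns $\Sigma^{-1/2}v_j$ has norm at most $1$. Expanding $\Sigma'-\Sigma$ therefore gives $\|\Sigma'-\Sigma\|_\Sigma\le2\varrho+\varrho^2$. By \eqref{path} along the segment from $\Sigma$ to $\Sigma'$, the Hellinger distance between the two conditional Gaussian laws tends to $0$ in probability. Convexity and bounded convergence give $\Hel(P_\theta^n,P_{\theta_n}^n)\to0$.\qed

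\end{document}
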